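# When Compact Allocation Plans Must Be Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vee, Vassilvitskii and Shanmugasundaram showed that a publisher who minimizes a convex, separable and scale-free objective can serve ads from a plan holding one price per contract. We prove converses. We consider arbitrary allocation rules that meet demands exactly, are continuous, and are anonymous, meaning that they are defined on every graph and ignore names. No objective function is assumed.

If such a rule has a continuous plan of minimum dimension, and uses every edge whenever it can, then the plan is a vector of prices up to a change of coordinates. Each user responds only to price differences, and the response obeys the law of demand. Rules that leave edges unused also have prices, provided that they are robust to reweighting of the supply and meet two nondegeneracy conditions.

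Under either set of assumptions we then recover the objective on strictly feasible instances. If the rule is the unique minimizer of any function of the users' types, supplies and shares, then it minimizes a convex, scale-free objective that is additive over users. If types are lists of edge labels and the rule is consistent under edge removal, then it minimizes a convex objective that separates over edges. The last result is a many-resource counterpart of Young's theorem on parametric division rules.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General; J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Online Assignment, Guaranteed Delivery, Prices, Consistency

## 1. INTRODUCTION

A publisher of display advertising promises each advertiser a number of impressions from a targeted audience. Audiences overlap, so every user visit must be divided among several contracts. The servers that make these decisions cannot hold a solution for billions of visits, and they must handle visits that no forecast contained.

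Vee, Vassilvitskii and Shanmugasundaram [17] solved this problem with a *compact allocation plan*. The publisher minimizes a suitable objective on a forecast and keeps only the dual variable, or price, of each contract. A server recovers the allocation of any visit from the prices of its eligible contracts. The plan is also *robust*: if the supply is reweighted, the same plan is optimal for the amounts that it now delivers. Their sampling theorem rests on this property.

Their work leaves three questions.

The first is whether prices are the only possibility. A publisher could use a procedure that optimizes nothing, and describe it with numbers that have no economic meaning. Could this give a different kind of compact or robust plan?

The second concerns how users respond to a plan. Under convex optimization, allocation moves toward contracts whose prices rise. Does this come from optimization, or from having a plan at all?

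The third concerns the objective, which [17] requires to be convex, separable and scale-free. The authors remark that it would be surprising if sampling worked without scale-freeness. Are these conditions necessary?

### 1.1 Converses to compact allocation

We answer these questions for rules that deliver demands exactly and are continuous and anonymous. Anonymity is a real restriction. The rule must give an answer however users are attached to contracts, and unsold inventory counts as an ordinary contract.

Theorem 1 treats robust rules that satisfy two nondegeneracy conditions, which exclude lexicographic behavior. Every such rule is given by one real price per contract. A user's allocation is a continuous function $\xi$ of the price differences among its contracts, and

$$\langle \xi(a)-\xi(b),\,a-b\rangle\ge 0 .$$

This inequality is the *law of demand*. The assumptions mention no prices, preferences, monotonicity or derivatives, and the objectives of [17] satisfy all of them.

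Theorem 2 starts from compactness instead. Suppose that the rule uses every edge whenever it can, and has a continuous plan with the fewest possible numbers. Then robustness and nondegeneracy follow, and the plan is a recoding of the prices.

Theorems 3 and 4 recover the objective, under the same assumptions, on instances where every edge can be used. A rule that uniquely minimizes any function of types, supplies and shares also minimizes a convex, scale-free sum over users. A rule on edge-labeled graphs that is consistent under edge removal minimizes a convex sum over edges. We also exhibit a robust rule that minimizes no function of types, supplies and shares.

### 1.2 Related work

Plans with one number per contract appear in [8, 17] and in many later algorithms, including [1, 3, 5]. Those works show that particular plans suffice. We ask what form a plan must have.

For a single resource, Young [18] proved that continuous, symmetric and consistent division rules are parametric and minimize separable convex objectives. On bipartite graphs, Balinski and Demange [2] characterize biproportional scaling. Moulin and Sethuraman [13] study which single-resource rules have consistent extensions, and Chandramouli and Sethuraman [4] study edge consistency together with incentives.

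The closest result to our Theorem 4 is due to Csiszár [6], who derives a separable objective from axioms on a selection rule. His rule must handle arbitrary systems of linear equations. Ours sees only supply and demand constraints. In Theorems 1 and 2 no objective need exist.

Mount and Reiter [14], Jordan [10], and Nisan and Segal [15] show that prices are the minimal messages for *efficient* allocation among agents with given preferences. We assume neither preferences nor efficiency. Dubey, Sahi and Shubik [9] derive prices from axioms for a different object, a mechanism for exchanging commodities.

Several of our tools are borrowed. Replication is used by Young [18], and topological dimension arguments are standard in the study of message spaces [10, 14]. Obtaining a real scale from an ordered group is the method of measurement theory [11]. Zaslavsky [19] obtains groups from compatible relations on the cycles of a graph. It also helps to picture users as circuit elements, as in Minty [12].

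## 2. BACKGROUND AND DEFINITIONS

### 2.1 General framework

Fix a nonempty set of user *types*. A type $t$ has $k_t\ge2$ numbered *ports*, one for each edge. It also has a size $r_t>0$, the number of impressions in a visit ($r_t=1$ in [17]). A type may record any other data about the user and its edges, such as click rates or target shares. Let

$$\Delta_t=\Big\{x\in\mathbb R^{k_t}_{\ge0}:\ \sum_p x_p=r_t\Big\}.$$

A *graph* $G$ is a finite set of typed users, each of which has its ports attached to distinct contracts. An *allocation* gives each user $i$ a vector of shares $x_i\in\Delta_{t_i}$. It is *positive* if all shares are positive. For a nonzero supply vector $s\ge0$, the *delivery* to contract $j$ is $D_s(x)_j=\sum_i s_ix_{ij}$. A user with zero supply is regarded as absent, as is a contract with no users.

An allocation is feasible for the instance $\langle G,s,d\rangle$ if $D_s(x)=d$. The instance is *strictly feasible* if some positive allocation is feasible.

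The constraints in [17] are inequalities. To compare the models, add one contract that receives all unsold supply. Their optimum is then also optimal in our model, for the amounts that it delivers. With $n$ contracts in our sense, their plan has $n-1$ numbers.

A *chain* has contracts $j_0,\dots,j_m$ and users $1,\dots,m$. User $l$ has an *entry* port attached to $j_{l-1}$ and an *exit* port attached to $j_l$. Its other ports are attached to private contracts. For $m\ge2$, identifying $j_0$ with $j_m$ gives a *ring*.

### 2.2 Allocation rules

A *rule* $R$ selects a feasible allocation for every feasible instance. Call an allocation *stable* if $R$ selects it for some instance with $s>0$. We use five conditions.

**A1 (Anonymity).** Renaming users and contracts renames the output.

**A2 (Continuity).** On a fixed graph, if feasible pairs $(s^m,d^m)$ converge to $(s,d)$, then the outputs converge to $R(G,s,d)$ at every user with $s_i>0$.

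**A3 (Robustness).** If $x$ is stable, then for every supply $s'$, the output $R(G,s',D_{s'}(x))$ equals $x$ on the users present.

**A4 (Responsiveness).** Let $x,x'$ be stable allocations that agree except possibly at user $i$. Suppose that the other users form a connected graph and have positive shares. Suppose also that at each contract served only by $i$, the two allocations give the same positive share. Then $x=x'$.

**A5 (No absolute priority).** For every type $t$ and ports $p\ne q$, some ring of the following kind has a positive stable allocation. All its users have type $t$. Of these, $n_+$ have entry $p$ and exit $q$, and the other $n_-\ne n_+$ have entry $q$ and exit $p$.

Condition A3 is the exact-delivery form of the key property in [17, Theorem 2]. Condition A4 says that one user never absorbs a whole change in demand when the others are able to share it. To understand A5, suppose that a rule preferred port $q$ to port $p$ at any cost. On such a ring it would shift allocation in the direction of the majority until some share vanished.

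### 2.3 Objective function

The following class of examples shows that the conditions are compatible. We abbreviate $F_{t_i}$ to $F_i$, and likewise for $K$.

**PROPOSITION 1.** *For each type, let $F_t:\Delta_t\to\mathbb R$ be continuous, strictly convex, and differentiable at positive points, and let $K_t$ be a skew-symmetric matrix. Every feasible instance has exactly one feasible $x$ such that*

$$\sum_i s_i\big[F_i(y_i)-F_i(x_i)+\langle K_ix_i,\,y_i-x_i\rangle\big]\ge0\quad\text{for all feasible }y. \tag{1}$$

*The rule that selects this $x$ satisfies A1–A5.*

PROOF. The minimizer over $y$ of the left side is unique and continuous in $x$, so Brouwer's theorem gives a solution. For a solution, (1) is strict when $y\ne x$. Adding the inequalities for two distinct solutions gives $0>0$. This proves uniqueness, and with it A1.

In the variables $s_ix_{ij}$, the feasible set is a polytope with right-hand side linear in $(s,d)$, so it varies continuously where it is nonempty. The terms of (1) whose supply tends to zero vanish. Hence limits of solutions are solutions, and A2 follows from uniqueness.

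For A3, let $y$ be feasible for the reweighted instance. For small $\epsilon>0$, the allocation $x_i+\epsilon(s_i'/s_i)(y_i-x_i)$ is feasible for the original one. Substituting it in (1) and using convexity gives (1) for $s'$ and $y$.

For A4, use unit supplies and suppose that $z=x_i'-x_i\neq0$. The other users are connected, so some change $v$ in their shares cancels the delivery of $z$. Let $c$ be the derivative of their terms in (1) along $v$. Test $x$ against $x+\epsilon(z,v)$, and $x'$ against $x'-\epsilon(z,v)$. As $\epsilon\to0$, strict convexity gives

$$F_i(x_i')-F_i(x_i)+\langle K_ix_i,z\rangle+c>0,\qquad F_i(x_i)-F_i(x_i')-\langle K_ix_i',z\rangle-c>0 .$$

The left sides sum to zero, a contradiction.

For A5, let $\ell(x)=\langle\nabla F_t(x)+K_tx,\ \mathbf e_q-\mathbf e_p\rangle$, where $\mathbf e_p$ is a unit vector. This is continuous and strictly increasing along $\mathbf e_q-\mathbf e_p$. So there are positive points $x,x'$ and distinct positive integers with $n_+\ell(x)=n_-\ell(x')$. Give these shares to the two groups in the ring, with unit supplies. The feasible set is a segment, along which the left side of (1) is convex with derivative zero at this allocation. □

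With $K_t=0$ the rule minimizes $\sum_i s_iF_i(x_i)$. This includes the well-structured objectives of [17]. The unsold port has zero cost there, but $F_t$ is still strictly convex on $\Delta_t$.

## 3. FROM ROBUSTNESS TO PRICES

For a price vector $\alpha$ on the contracts, let $\alpha|_i$ list the prices at the ports of user $i$. Given functions $\xi_t$, write $\xi(\alpha)$ for the allocation in which user $i$ receives $\xi_{t_i}(\alpha|_i)$.

**THEOREM 1.** *Let $R$ satisfy A1–A5. There are continuous functions $\xi_t:\mathbb R^{k_t}\to\Delta_t$, unchanged when a constant is added to all coordinates, such that:*

*(a) On every graph and for every $\alpha$, the allocation $\xi(\alpha)$ is stable.*

*(b) For all $t,a,b$, we have $\langle\xi_t(a)-\xi_t(b),\,a-b\rangle\ge0$.*

*(c) For every strictly feasible instance there is an $\alpha$ with $R(G,s,d)=\xi(\alpha)$.*

The functions $\xi_t$ do not depend on the graph, the supply or the demand. By A2, they also determine the rule on the remaining instances.

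Without an objective there are no dual variables, so we must construct the prices. The rule tells us in which direction it would shift the allocation around a ring. These directions order a group, which we embed in the real line. We then use chains to measure price differences between contracts.

### 3.1 Stable allocations

A *map* from a graph $H$ to a graph $G$ sends users to users of the same type and contracts to contracts, and preserves the attachment of every port. It need not be injective. An allocation on $G$ *pulls back* to $H$ by giving each user the shares of its image.

**LEMMA 1.** *Assume A1–A3.*

*(a) The stable allocations of a graph form a closed set, and remain stable when users are deleted. For $s>0$, each feasible $d$ is delivered by exactly one of them.*

*(b) Every allocation of a single user is stable. If two graphs share no user and at most one contract, then the union of stable allocations on them is stable.*

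*(c) Pullbacks of stable allocations are stable.*

*(d) Let $x$ be stable. Attach a new user of type $t$ to any contracts, old or new, and let $y^0\in\Delta_t$. There is a $y$ that agrees with $y^0$ at the new contracts such that $(x,y)$ is stable.*

PROOF. Part (a) is immediate from A2 and A3.

For (b), a single user's shares are determined by its delivery. In the union, the total delivery determines each part's delivery to its unshared contracts. By conservation of supply, it also determines each part's delivery to the shared one. By (a), the output of the rule therefore equals the given allocation on each part.

For (c), let $x$ be stable on $G$ and let $d=D_{\mathbf 1}(x)$. Form $G^m$ by taking $m$ copies of each contract $j$, each with demand $d_j$. For a user with $k$ ports, take $m$ copies for each of the $m^k$ ways of choosing copies of its contracts, and give each copy supply $m^{-k}$. The pullback of $x$ is feasible for this instance.

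By A1, the rule gives all copies of $i$ the same shares $y_i$, and so $D_{\mathbf 1}(y)=d$. Since $G^m$ contains a copy of $G$, the allocation $y$ is stable, and hence $y=x$. Any graph with a map to $G$ embeds in $G^m$, compatibly with that map, once $m$ is large. Now apply (a).

For (d), give the old users supply 1 and the new user supply $\epsilon$, and demand the delivery of $(x,y^0)$. Let $(x',y)$ be a limit point of the outputs as $\epsilon\to0$. It is stable, $y$ agrees with $y^0$ at the new contracts, and $D_{\mathbf 1}(x')=D_{\mathbf 1}(x)$. Thus $x'=x$. □

### 3.2 A scale for price differences

For the rest of this section we assume A1–A5.

An *arc* $o=(t,x,p,q)$ consists of a type, positive shares $x$, an entry port $p$ and an exit port $q\neq p$. Its reverse is $\bar o=(t,x,q,p)$. To *advance* an arc is to move share from its entry to its exit. A word $w$ in the arcs describes a chain with an allocation. If its length is at least two, it also describes a ring. The reverse word $\bar w$ lists the reversed arcs in the opposite order.

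Fix the shares at the private contracts of a ring. Its allocation is then a point $u$ in a closed box, where $u_l$ is the exit share of user $l$. Two points have the same delivery under $s$ exactly when $s_l(u_l'-u_l)$ is the same for all $l$. By Lemma 1(a), every line with a positive direction that meets the box contains exactly one stable point.

Write $u\gg z$ if $u_l>z_l$ for all $l$. No two stable points satisfy this relation. So each $u$ has exactly one of three *signs*: it has sign $0$ if it is stable, sign $+$ if $u\gg z$ for a stable $z$, and sign $-$ if $z\gg u$ for a stable $z$. Raising coordinates preserves the sign $+$, and lowering them preserves the sign $-$.

Rotating a word preserves its sign, and reversing it negates the sign. With unit supplies, the rule replaces $u$ by $u-\tau\mathbf 1$, where $\tau$ has the sign of $u$. By A2, a nonzero sign therefore survives small changes in all shares, including the private ones.

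**LEMMA 2.** *Let $v,w$ be words of length at least two.*

*(a) If $v$ has sign $0$ or $+$, then advancing one or more arcs, while keeping shares positive, gives sign $+$.*

*(b) If $v$ and $w$ have sign $0$ or $+$, then so does $vw$. If one of them also has sign $+$, then so does $vw$.*

*(c) The word $o\bar o$ has sign $0$.*

PROOF. For (a), it suffices to advance one arc of a stable ring. The result is not stable, by A4. It does not have sign $-$, since then $v$ would too.

For (b), choose stable points $z_v\le v$ and $z_w\le w$ in the two boxes. Join the two rings at their initial contracts. The union is stable, and the ring of $vw$ maps onto it, so $(z_v,z_w)$ is stable on that ring. Hence $vw$ does not have sign $-$. If $v$ has sign $+$, apply this to a word of sign $+$ slightly below $v$, and then use (a). The case of $w$ is the same.

For (c), the ring maps onto a single user. □

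We use Hölder's theorem [11]. It concerns a group with a total order that is invariant under multiplication on both sides. If for every $g>1$ and every $h$ some power of $g$ exceeds $h$, then the group embeds in $(\mathbb R,+)$ as an ordered group. The embedding is unique up to a positive factor.

**LEMMA 3.** *There is a real function $\lambda$ on arcs, with $\lambda(\bar o)=-\lambda(o)$, such that the sign of a ring $o_1\cdots o_m$ is the sign of $\sum_l\lambda(o_l)$. It is continuous in the shares, and strictly increases when an arc advances.*

PROOF. Take the free group on the arcs, with $\bar o=o^{-1}$. By Lemma 2, rotation and reversal, inserting $o\bar o$ in a word of length at least two preserves its sign. Two such words that represent the same element are joined by insertions and deletions that keep the length at least two. Thus every group element has a sign, and signs are invariant under conjugation.

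By Lemma 2(b), the elements of sign $0$ form a normal subgroup. The signs order the quotient $\Lambda$ totally, and the order is invariant on both sides. By Lemma 2(a) and (c), advancing an arc strictly increases it in $\Lambda$.

For $g>1$, let $C_g$ be the subgroup of elements that lie between $g^{-N}$ and $g^N$ for some $N$. Conjugation permutes these subgroups, so their intersection $C$ is normal. If $h^N\in C$ with $N\geq1$, then $h\in C$, because $h$ lies between $1$ and $h^N$. Hence $\Lambda/C$ is torsion-free.

Fix $t,p,q$ and write $o(x)=(t,x,p,q)$. Let a word $w$ represent $g>1$. When $x'=x$, the words $w\,o(x')\,\overline{o(x)}$ and $w\,o(x)\,\overline{o(x')}$ have sign $+$. So for $x'$ near $x$,

$$g^{-1}<o(x')\,o(x)^{-1}<g. \tag{2}$$

The coset $C_g\,o(x)$ is therefore locally constant in $x$, and hence constant. It follows that the image $\gamma$ of $o(x)$ in $\Lambda/C$ does not depend on $x$. Condition A5 gives $\gamma^{\,n_+-n_-}=1$, so $\gamma=1$. Thus $C=\Lambda$, and Hölder's theorem gives an embedding $\lambda$.

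If $\Lambda$ had a least element greater than $1$, then (2) would make $o(x)$ locally constant, which it is not. So $\lambda$ takes arbitrarily small positive values on $\Lambda$, and (2) gives continuity. □

Call $\sum_l\lambda(o_l)$ the *value* of a chain. Chains of every value exist. Fix an arc $o$, and for small $|\eta|$ let $o_\eta$ be the arc obtained by moving share between its entry and exit until $\lambda$ has changed by $\eta$. The chain

$$w_c=\big(o_{c/(2m)}\ \overline{o_{-c/(2m)}}\big)^m$$

has value $c$. One large $m$ works for any bounded range of $c$. The shares are continuous in $c$, and every arc advances as $c$ grows.

Given $c<c'$ and $\theta>0$, let $u,u'$ be the exit shares of $w_c,w_{c'}$, and set $s_l=\theta/(u_l'-u_l)$. We call the chain with these supplies a *link*. Switching a link from value $c$ to value $c'$ moves $\theta$ units of delivery from its first contract to its last, and changes no other delivery.

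### 3.3 Responses to prices

A *frame* is a connected graph with a positive stable allocation. Prices $\alpha$ *fit* a positive allocation if

$$\alpha_{j'}-\alpha_j=\lambda(t_i,x_i,p,q)$$

whenever ports $p,q$ of a user $i$ are attached to $j,j'$. Every closed walk in a frame gives a ring that maps to the frame, so its value is zero. Hence every frame is fitted by prices, which are unique up to an additive constant.

**LEMMA 4.** *There are continuous functions $\xi_t$, invariant under adding constants, for which Theorem 1(a) holds. Every positive $x\in\Delta_t$ is fitted by some $a$, and then $\xi_t(a)=x$.*

PROOF. We first show that a frame fitted by $\alpha$ remains a frame when we attach a chain of value $\alpha_{j'}-\alpha_j$ from $j$ to a different contract $j'$. Attach all users but the last by Lemma 1(b). Attach the last by Lemma 1(d), prescribing its private shares. Close a ring through this user, using a walk in the rest of the graph. The ring is stable with the shares given by Lemma 1(d), being a pullback. It is also stable with the intended shares, since its value is then zero. By A4, the two agree.

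Now attach a user of type $t$ to contracts of a frame, and let $a$ be their prices. By Lemma 1(d) and A4, exactly one choice of shares $y$ keeps the allocation stable. We claim that $y$ depends only on $t$ and on the differences of $a$.

For each port $p\neq1$, attach a chain of value $a_p-a_1$ from the contract of port 1 to that of port $p$. These chains form a frame $S$ by themselves. The user's stable shares for the enlarged frame are stable both for the original frame and for $S$. So $y$ is determined by $S$. Any two frames with the same differences can be given the same $S$, which proves the claim.

Define $\xi_t(a)=y$. On bounded sets we can take the shares in $S$ to be continuous in $a$. Since stable allocations form a closed set and $\Delta_t$ is compact, $\xi_t$ is continuous.

Given $G$ and $\alpha$, join the contracts of $G$ by a tree of chains whose values are the price differences. This is a frame by Lemma 1(b). Add the users of $G$ one at a time by Lemma 1(d). Each is stable together with the tree alone, so it receives $\xi_{t_i}(\alpha|_i)$. Deleting the tree shows that $\xi(\alpha)$ is stable.

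Finally, a single user with positive shares $x$ is a frame, fitted by some $a$. Adding an identical user with the same shares preserves stability, by Lemma 1(c). So $\xi_t(a)=x$. □

In particular, suppose that we attach to $\xi(\alpha)$ a chain whose value is the price difference of its ends. After extending $\alpha$ to the chain's other contracts, the result is again of the form $\xi(\alpha)$.

### 3.4 Key property: The law of demand

Links move delivery toward contracts whose prices rise more. If some users moved delivery the other way, we could cancel their effect with links and obtain two stable allocations with one delivery.

**LEMMA 5.** *Take finitely many users, where user $i$ has supply $s_i>0$ and two price vectors $a^i,b^i\in\mathbb R^{k_{t_i}}$. Let $z^i=\xi_{t_i}(b^i)-\xi_{t_i}(a^i)$. Let $\tau_0<\dots<\tau_r$ be the values taken by the numbers $b^i_p-a^i_p$, with $r\ge1$, and put*

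$$Z_l=\sum_{(i,p):\ b^i_p-a^i_p\ge\tau_l}s_iz^i_p .$$

*Then $Z_l\ge0$ for some $l\in\{1,\dots,r\}$.*

PROOF. Suppose not. For $\delta>0$, Brouwer's theorem gives vectors $\tilde z^i$ with

$$\tilde z^i=\xi_{t_i}(b^i-\delta\tilde z^i)-\xi_{t_i}(a^i).$$

They tend to $z^i$ as $\delta\to0$. Fix $\delta$ so that the corresponding sums $\tilde Z_1,\dots,\tilde Z_r$, over the same index sets, are negative.

We build one graph with an old and a new price vector. Attach port $p$ of user $i$ to its own contract, with old price $a^i_p$ and new price $b^i_p-\delta\tilde z^i_p$. Add contracts $h_0,\dots,h_r$, where $h_l$ has old price $0$ and new price $\tau_l$. If the price of $j'$ rises by more than that of $j$, then a link can move any positive amount of delivery from $j$ to $j'$.

Suppose that $b^i_p-a^i_p=\tau_l$. If $\tilde z^i_p>0$, then the price of $h_l$ rises by more than that of the port's contract, and we move $s_i\tilde z^i_p$ from that contract to $h_l$. If $\tilde z^i_p<0$, then it rises by less, and we move $s_i|\tilde z^i_p|$ the other way.

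The change in delivery is now $\tilde Z_l-\tilde Z_{l+1}$ at $h_l$, where $\tilde Z_0=\tilde Z_{r+1}=0$, and it is zero elsewhere. For $1\le l\le r$, move $-\tilde Z_l$ from $h_{l-1}$ to $h_l$. All changes then cancel. The two price vectors give different stable allocations with the same delivery, contradicting Lemma 1(a). □

One violation of the law of demand need not make all the sums $Z_l$ negative. We arrange this by averaging many violations along a cosine wave.

PROOF OF THEOREM 1. Lemma 4 gives the functions and part (a).

Suppose that (b) fails for some $\xi_t$. Then it also fails for a convolution of $\xi_t$ with a sufficiently concentrated smooth density. At some point, the Jacobian $L$ of this smooth function has $h^{\mathsf T}Lh<0$ for some $h$, which we may take to be integral. The rows and columns of $L$ sum to zero. Moreover, for a smooth density $\rho$ of compact support,

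$$Lv=\lim_{\eta\downarrow0}\frac1\eta\int\big[\xi_t(a+\eta v)-\xi_t(a)\big]\rho(a)\,da. \tag{3}$$

Let $\omega=2\pi/N$. For $m\in\mathbb Z_N$ and $\sigma=\pm1$, define $v^{m,\sigma}_p=\cos\big(\omega(m+\sigma h_p)\big)$. For each $j\in\mathbb Z_N$,

$$\sum_{(m,\sigma,p):\ m+\sigma h_p=j}(Lv^{m,\sigma})_p=\sum_{\sigma,p,q}L_{pq}\cos\big(\omega j+\sigma\omega(h_q-h_p)\big)=\mu\cos\omega j,$$

where

$$\mu=2\sum_{p,q}L_{pq}\cos\big(\omega(h_q-h_p)\big)=2\omega^2\,h^{\mathsf T}Lh+O(\omega^4).$$

Fix a large $N$, so that $\mu<0$.

The numbers $\cos\omega j$ sum to zero. So if $\tau$ is one of their values other than the least, those that are at least $\tau$ have a positive sum. For each such $\tau$ we conclude that

$$\sum_{(m,\sigma,p):\ v^{m,\sigma}_p\ge\tau}(Lv^{m,\sigma})_p<0 .$$

These finitely many strict inequalities survive when we fix a small $\eta$ in (3) and replace the integral by a fine Riemann sum. Take one user with prices $a$ and $a+\eta v^{m,\sigma}$ for each $(m,\sigma)$ and each sample point $a$ of positive weight, using the weight as its supply. These users contradict Lemma 5. This proves (b).

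For (c), we may assume $s>0$. Let $x^0$ be positive and feasible, and let $\epsilon>0$ be less than all its shares. Given $\alpha$ and a user $i$, put $a=\alpha|_i$. Obtain $y$ from $x_i^0$ by moving $\epsilon$ from a port of least price to another port of greatest price. By Lemma 4, $y=\xi_{t_i}(b)$, where $b$ comes from a finite set independent of $\alpha$. Part (b) gives

$$\langle\xi_{t_i}(a)-x^0_i,\ a\rangle\ge\epsilon\,(\max_p a_p-\min_p a_p)-M$$

for a constant $M$ independent of $\alpha$.

Let $V$ be the space of vectors that sum to zero on the contracts of each component of $G$. The map $\alpha\mapsto D_s(\xi(\alpha))-d$ sends $V$ to itself. Summing the last inequality with weights $s_i$ shows that its inner product with $\alpha$ is positive on a large sphere in $V$. By Brouwer's theorem it has a zero. At that zero $\xi(\alpha)$ is feasible and stable, so it is the output of $R$. □

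## 4. FROM COMPACTNESS TO PRICES

We now drop A3–A5 and assume instead that the rule has a small plan.

Call $R$ *positive* if its output is positive on every strictly feasible instance. For a connected graph $G$ with $n$ contracts, let $\Sigma$ be the set of supplies whose present users connect all $n$ contracts. This set is convex. It includes supplies that omit users, as a sample does.

**DEFINITION 1.** *A rule has a* compact plan *if, for every connected $G$, there are continuous functions $\pi$ and $\tilde x$ with*

$$R(G,s,d)=\tilde x(\pi(s,d))\quad\text{on the users present.}$$

*Here $\pi$ maps the strictly feasible pairs $(s,d)$ with $s\in\Sigma$ to $\mathbb R^{n-1}$, and $\tilde x$ maps $\mathbb R^{n-1}$ to allocations of $G$.*

The dimension cannot be lower, since for fixed $s$ the plan determines $d$, which ranges over an open set of dimension $n-1$. The maximum entropy rule is positive and has a compact plan. It splits each visit in proportion to $e^{\alpha_j}$, with one coordinate of $\alpha$ fixed at zero. The Jacobian of its delivery is the Laplacian of a connected graph, so $\pi$ is continuous by the implicit function theorem.

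**THEOREM 2.** *Let $R$ be anonymous, continuous and positive, and suppose that it has a compact plan. Then $R$ satisfies A3–A5, so Theorem 1 applies. Moreover, for every connected $G$ there is a continuous injection $\psi$ from price vectors modulo constants to $\mathbb R^{n-1}$ such that, for all $\alpha$ and all $s\in\Sigma$,*

$$\pi\big(s,D_s(\xi(\alpha))\big)=\psi(\alpha)\qquad\text{and}\qquad\tilde x(\psi(\alpha))=\xi(\alpha).$$

The reason is that a plan of minimum dimension has no room to record the supply.

**LEMMA 6.** *Let $\beta=\pi(s,d)$ with $s>0$, and let $x=\tilde x(\beta)$. Then $\pi(s',D_{s'}(x))=\beta$ for every $s'\in\Sigma$.*

PROOF. Since $R$ is positive, so is $x$. The set of $s'\in\Sigma$ for which the claim holds is therefore well defined, nonempty and closed. We show that it is open.

Let $s^0$ belong to it. Its users connect the contracts, so there is a linear map $B$ from zero-sum vectors to changes of allocation with $D_{s^0}(Bv)=v$. On a small closed ball about zero, $x+Bv$ is positive. On this ball define

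$$f_{s'}(v)=\pi\big(s',D_{s'}(x+Bv)\big).$$

The map $f_{s^0}$ is injective, and $f_{s^0}(0)=\beta$. A continuous injection of a ball into a space of the same dimension has nonzero Brouwer degree at the image of the center [7]. Hence every uniformly close continuous map also attains $\beta$.

So for $s'$ near $s^0$, some instance with supply $s'$ has plan $\beta$. Its output is $x$, and its demand must then be $D_{s'}(x)$. □

PROOF OF THEOREM 2. *Robustness.* Let $x=R(G,s,d)$ with $s>0$. Add users of supply $\epsilon$ to make the graph connected. Demand the delivery of a positive allocation that tends to $x$ on $G$ as $\epsilon\to0$. By A2, the outputs $x^\epsilon$ tend to $x$ on $G$.

Extend any supply $s'$ by zero to the added users. By Lemma 6, the rule also selects $x^\epsilon$ for supply $s'+\epsilon\mathbf 1$ and the corresponding delivery. Letting $\epsilon\to0$ gives A3. In particular, Lemma 1 is available.

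We will use the following observation. Suppose that a user is stable together with a frame, that its shares outside the frame are positive, and that its total share inside is positive. Then all its shares are positive. Indeed, we can move its inside shares slightly toward equality and let the frame cancel the change, so the instance is strictly feasible.

*Responsiveness.* Let $x,x',i$ be as in A4. Let $A$ be the set of contracts that $i$ shares with other users, and let $P$ be its remaining contracts. If $x_i$ vanishes on $A$, then $x_i=x'_i$. Otherwise both allocations are positive, by the observation.

If $P$ is empty, set $s_i=0$ in Lemma 6. The two allocations then have the same delivery, so they have the same plan and are equal.

In general, start from $x'$. For each $j\in P$, use Lemma 1(d) to add a user attached to $j$, to one contract of $A$, and otherwise to new contracts, starting from a positive $y^0$. By the observation, these users receive positive shares.

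Now attach the same users, with the same shares, to $x$, using fresh copies of the contracts in $P$. The result is stable by Lemma 1(b). By Lemma 1(d), add a copy $i'$ of $i$, attached to $A$ and to the fresh contracts. Deleting $i$ and applying the case already proved shows that $i'$ receives $x'_i$.

Thus $(x_i,x_i')$ is stable on the two users $i,i'$. By A1, so is $(x_i',x_i)$. With unit supplies these have the same delivery, so $x_i=x_i'$.

*No absolute priority.* Take a strictly feasible ring with $n_+=2$ and $n_-=0$. Its output is positive.

*The plan.* By the observation, every $\xi_t(a)$ is positive. The user and the frame that defined $\xi_t(a)$ then form a frame, so $a$ fits $\xi_t(a)$. Hence on a connected graph $\xi(\alpha)$ determines $\alpha$ up to a constant. Set $\psi(\alpha)=\pi(\mathbf 1,D_{\mathbf 1}(\xi(\alpha)))$. Theorem 1(a) gives $\tilde x(\psi(\alpha))=\xi(\alpha)$, so $\psi$ is injective. Lemma 6 gives the other identity. □

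## 5. RECOVERING THE OBJECTIVE

### 5.1 Convexity and scale-freeness

Call $R$ *optimizing* if there is a real function $F$ of the list $(t_i,s_i,x_i)_i$ such that the output of $R$ is always the unique feasible minimizer of $F$. The function does not see which contracts the ports are attached to. Otherwise it is arbitrary, and need not even be continuous.

**THEOREM 3.** *Let $R$ satisfy A1–A5 and be optimizing. There are convex functions $F_t:\Delta_t\to\mathbb R\cup\{+\infty\}$ such that, on every strictly feasible instance, $R$ selects the unique feasible minimizer of $\sum_i s_iF_{t_i}(x_i)$.*

PROOF. Fix $t$. We claim that whenever $x^l=\xi_t(a^l)$ for $l\in\mathbb Z_m$,

$$\kappa:=\sum_l\langle a^l,\,x^{l+1}-x^l\rangle\le0. \tag{4}$$

Suppose that $\kappa>0$. By continuity, we may assume that each $a^l$ has distinct coordinates. We will construct a stable allocation whose delivery is unchanged by a permutation of the users' shares.

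Name contracts by real numbers, and give contract $b$ the price $b$. Let $\mathbf e_b$ be its unit vector, and put $[b,c]=\mathbf e_{b+c}-\mathbf e_b$. Take $m$ users of type $t$ with unit supply, and attach user $l$ to the contracts $a^l$. Replacing each $x^l$ by $x^{l+1}$ changes the delivery by a vector $\nu$ with $\sum_b\nu_b=0$ and $\sum_b b\,\nu_b=\kappa$. So we can write

$$-\nu=\sum_r\theta_r[b_r,c_r],\qquad\theta_r>0,\quad c_r\ne0,\quad\sum_r\theta_rc_r=-\kappa .$$

For $c<c'$, take two copies of a link. Attach one from $b$ to $b+c$ with value $c$, and the other from $b'$ to $b'+c'$ with value $c'$. Exchanging their allocations changes the delivery by any chosen positive multiple of $[b,c]-[b',c']$. Let $\mathcal K$ be the convex cone generated by these vectors. We show that $-\nu\in\mathcal K$.

Choose $0<\eta<\min_r|c_r|$, and put $E=[0,\eta]$ and $n_r=\lfloor c_r/\eta\rfloor+1$. Cut $[b_r,c_r]$ into $|n_r|$ equal steps. If $c_r>0$, each step is less than $\eta$. If $c_r<0$, each step is less than $-\eta$, and we compare it with $[\eta,-\eta]=-E$. In both cases $[b_r,c_r]-n_rE\in\mathcal K$. Hence $-\nu-NE\in\mathcal K$, where

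$$N=\sum_r\theta_rn_r\le-\kappa/\eta+\sum_r\theta_r .$$

For small $\eta$ we have $N<0$. Since $-E=[0,0]-[0,\eta]\in\mathcal K$, it follows that $-\nu\in\mathcal K$.

Add the corresponding pairs of links. The whole allocation $x$ is given by prices, so it is stable. There is a permutation $\sigma$ of the users, preserving types and supplies, such that $x\circ\sigma\ne x$ has the same delivery. Thus $F(x)<F(x\circ\sigma)$. Attaching each user $i$ where $\sigma^j(i)$ was attached gives $F(x\circ\sigma^j)<F(x\circ\sigma^{j+1})$ for every $j$. This is impossible, since $\sigma$ has finite order. So (4) holds.

Condition (4) is cyclic monotonicity. By Rockafellar's theorem [16, Theorem 24.8], there is a closed proper convex function $F_t$ with $a\in\partial F_t(\xi_t(a))$ for all $a$. So $\xi_t(a)$ minimizes $F_t(y)-\langle a,y\rangle$.

This minimizer is unique. If $y$ is any minimizer, monotonicity of $\partial F_t$ gives $\langle\xi_t(a+\epsilon h)-y,\,h\rangle\ge0$ for all $h$ and $\epsilon>0$. Letting $\epsilon\to0$ gives $y=\xi_t(a)$.

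Finally, take $\alpha$ from Theorem 1(c). The sum $\sum_is_i\langle\alpha|_i,y_i\rangle$ equals $\langle\alpha,d\rangle$ for every feasible $y$, and the theorem follows. □

The assumption that $R$ is optimizing cannot be dropped. In Proposition 1, take one type with three ports, $F_t(x)=\|x\|^2/2$ and $(Kx)_p=x_{p+1}-x_{p-1}$, with indices modulo 3. The sign of a ring is the sign of the sum of the quantities $\ell$ from that proof. By uniqueness in Hölder's theorem we may take $\lambda=\ell$, so that $\xi_t(x+Kx)=x$ for positive $x$.

If this rule were optimizing, (4) would make $\oint\langle x+Kx,\,dx\rangle$ vanish on every small circle inside $\Delta_t$. But the integral is a nonzero multiple of the enclosed area. The rule is therefore robust and served by prices, but it is not optimizing.

### 5.2 Separability

Now let the types be all lists $(e_1,\dots,e_k;r)$ with $k\ge2$ and $r>0$, where the $e_p$ are *edge labels* from a fixed nonempty set.

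Call a rule *edge-consistent* if serving one edge in advance does not affect the others. Formally, a stable allocation must remain stable when we delete a port from a user with at least three ports, and reduce its size by that port's share. We require this only when the size stays positive. Minimizers of strictly convex sums over edges have this property.

**THEOREM 4.** *For these types, let $R$ satisfy A1–A5 and be edge-consistent. There are strictly convex, continuously differentiable functions $F_e$ on $(0,\infty)$, extended to $0$ by their possibly infinite limits, such that on every strictly feasible instance $R$ selects the unique feasible minimizer of*

$$\sum_{i,j}s_i\,F_{e_{ij}}(x_{ij}).$$

PROOF. Let $o=(t,x,p,q)$ with $p<q$. In the stable ring $o\bar o$, delete the private ports of the first user. The ring stays stable, so $\lambda(o)$ equals the value of the remaining two-port arc. Thus $\lambda(o)=\phi(A,B)$ depends only on $A=(e_p,x_p)$ and $B=(e_q,x_q)$.

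A user with three ports and positive shares is fitted by prices, so $\phi(A,B)+\phi(B,C)=\phi(A,C)$ for all $A,B,C$. Fix $A_0$ and put $f_e(u)=\phi(A_0,(e,u))$. Then the prices $(f_{e_p}(x_p))_p$ fit every positive $x$.

Apply Lemma 3 to the type $(e,e;r)$. The function $f_e(u)-f_e(r-u)$ is continuous and strictly increasing, and it vanishes at $r/2$. Since $r$ is arbitrary, $f_e$ is strictly increasing. The terms $f_e(u)$ and $-f_e(r-u)$ are then both increasing, so neither can jump, and $f_e$ is continuous. Let $F_e$ be an antiderivative, and put $F_t(y)=\sum_pF_{e_p}(y_p)$. By Lemma 4, $\xi_t(\nabla F_t(y))=y$ for positive $y$.

Let $x=\xi_t(a)$, let $y$ be positive, and put $y_\tau=x+\tau(y-x)$ for $0<\tau\le1$. The law of demand gives $\langle y-x,\ \nabla F_t(y_\tau)-a\rangle\ge0$. So $F_t(y_\tau)-\langle a,y_\tau\rangle$ is nondecreasing in $\tau$. Taking limits at the boundary, $x$ minimizes $F_t-\langle a,\cdot\rangle$ on $\Delta_t$, and it does so uniquely by strict convexity. Conclude as in Theorem 3. □

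## 6. CONCLUSION

For anonymous, continuous rules with exact delivery, the price-based design of [17] is largely forced. A positive rule with a continuous plan of minimum dimension is robust and nondegenerate. A robust and nondegenerate rule is given by prices and obeys the law of demand. If it is also optimizing, then on strictly feasible instances its objective can be taken convex and scale-free.

Several questions remain. We have not determined exactly which responses obeying the law of demand arise from a rule. Our proofs use freely duplicated contracts, so they do not cover a rule defined on a single graph, or one that gives unsold inventory a special role. They also do not cover budgeted bidders, where an impression counts differently toward different contracts.
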